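\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bid}{\mathbf{b}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\util}{\mathsf{util}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Beyond a Single Fee: Miner Revenue in\\ Rational Harm-Proof Transaction Fee Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

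\begin{document}
\maketitle

\begin{abstract}
A transaction fee mechanism (TFM) is \emph{rational-harm proof} (RHP) if every deviation that hurts an honest party also hurts the deviators. Zhang, Park, and Wu proposed this notion and gave a TFM for congested blocks that is RHP and incentive compatible for users (UIC) and miners (MIC). Their TFM pays the miners at most one transaction fee, whatever the block size $k$. We ask how much more the miners can be paid. We work in the MPC-assisted model, where an honest-majority committee computes the outcome from all submitted bids.
\begin{itemize}[leftmargin=6mm]
\item For every price cap $H$ and all sufficiently large $k$, we construct a TFM that is UIC, MIC, and RHP against a user, against miners, and against miners colluding with \emph{one user}. On every bid vector, its expected miner revenue is at least the revenue of the best posted price in $[0,H]$ minus $O(Hk^{3/4}\log^{1/4}k)$. The guarantees are exact and ex post, with no bound on the values or the number of bids.
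\item In this TFM a higher bid sometimes helps the bidder's rivals, and this is necessary. A UIC mechanism that is RHP against such coalitions and has no positive externalities pays the miners at most a single bid, on almost every bid vector.
\item Against coalitions with $d\le k$ users, the additive loss must be at least $dH/6$. Still, with a fixed reserve the miners can receive almost $k-d+1$ fees from a congested block. Here UIC holds for values up to about $k-d+2$ times the reserve.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

A transaction fee mechanism (TFM) allocates the $k$ slots of a block, charges the users who obtain them, and decides which part of the fees goes to the miners. The rest is burned. The standard requirements~\cite{Rou21,CS23} are that honest behavior be optimal for a user (UIC), for the miners (MIC), and for miners who collude with up to $d$ users ($d$-SCP). These leave nothing for the miners. Chung and Shi~\cite{CS23} showed that UIC and $1$-SCP force all fees to be burned, and this remains true when a committee runs the TFM by multi-party computation (MPC)~\cite{SCW23}.

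Zhang, Park, and Wu~\cite{ZPW26} recently proposed another kind of guarantee, \emph{rational-harm proofness} (RHP). Strategic players may profit from a deviation, but whenever they do at least as well as under honest play, so must the honest parties. When a single miner builds the block, they show that UIC, MIC, and RHP against coalitions again force zero revenue. In the MPC-assisted model they achieve these properties with positive revenue, by a posted price with random selection.

That revenue is small. A full block collects $k$ times the reserve price, and the miners receive at most one reserve price. The all-or-nothing mechanism of~\cite{ZPW26} can pay $k$ fees, but it pays nothing if there are more than $k$ bids or if any bid is low. The first-price auction is harm-proof and burns nothing, but it is not UIC. It is therefore unclear whether RHP removes the zero-revenue barrier or only moves it from zero fees to one. We ask:
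\begin{center}
\emph{How much of the fee revenue can an incentive compatible,\\ harm-proof TFM pay to the miners?}
\end{center}

\subsection{Our Results}

\paragraph{Model at a Glance.}
A committee of $M\ge3$ miners shares the revenue equally, and fewer than half of them are strategic. An ideal functionality computes confirmations, payments, and revenue from all submitted bids. Strategic players see the honest bids. They may then misreport, withdraw, add any number of fake bids, and randomize. Following~\cite{ZPW26}, URHP, MRHP, and $d$-CRHP denote RHP against a user, against miners, and against miners with up to $d$ users. \emph{Weak} RHP constrains only strictly profitable deviations.

Let $\mu(\bid)$ be the expected total miner revenue on the bid vector $\bid$. Our benchmark is the revenue of a seller who sees $\bid$, posts the best price up to a cap $H$, and burns nothing:
\[
\OPT_H(\bid):=\max_{0\le p\le H}\ p\cdot\min\bigl\{k,\ |\{i:b_i\ge p\}|\bigr\}.
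\]

\paragraph{Landscape for One Colluding User.}
One colluding user is enough for the zero-revenue theorems above. Our main result is that in this case RHP costs a vanishing amount of revenue per slot.

\begin{theorem}[Near-optimal revenue]\label{thm:main}
For every $H>0$ and all sufficiently large $k$, there is a TFM in the MPC-assisted model that satisfies UIC, MIC, URHP, MRHP, and $1$-CRHP, and for which every bid vector $\bid$ has
\[
\mu(\bid)\ \ge\ \OPT_H(\bid)-O\bigl(Hk^{3/4}\log^{1/4}k\bigr).
\]
\end{theorem}

The miners thus receive a $1-o(1)$ fraction of $\OPT_H(\bid)$ whenever $\OPT_H(\bid)=\Omega(kH)$. The mechanism uses no prior. The five properties hold for all values, including values above $H$. An additive loss of $\Omega(H\sqrt k)$ is unavoidable under UIC alone (Fact~\ref{fact:sqrt}).

The mechanism has an unusual feature: in some states, a higher bid makes the other users better off. We show that this cannot be avoided. Say that a TFM has \emph{no positive externalities} if each user's honest utility is nonincreasing in every other user's bid. Examples include the second-price auction and the posted price with random selection.

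\begin{theorem}[One-fee barrier]\label{thm:barrier}
Suppose that a TFM in the MPC-assisted model, with finite block size, satisfies UIC and weak $1$-CRHP and has no positive externalities. Then $\mu(\bid)\le b_j$ for every user $j$ with positive honest utility in $\bid$. In particular, for each $n$ we have $\mu(\bid)\le\max(\bid)$ for almost every $\bid\in\mathbb R_{\ge0}^n$.
\end{theorem}

\paragraph{Landscape for Larger Coalitions.}
The randomized mechanism of~\cite{ZPW26} resists $k$ colluding users and pays one fee. Up to a small perturbation of its price, it is the endpoint $d=k$ of the following family.

\begin{theorem}[Trading coalition size for revenue]\label{thm:lottery}
Fix a reserve $\res>0$, an integer $1\le d\le k$, and $\gamma\in(0,1)$. Let $n_0=k-d+1$. There is a TFM in the MPC-assisted model that satisfies MIC, URHP, MRHP, and $d$-CRHP, and satisfies UIC for users with value at most $(1+\gamma n_0)\res$. If $N$ bids exceed $\res$, its expected miner revenue is at least $\frac\gamma2\min\{N,n_0\}\res$, and it equals $\gamma n_0\res$ when $N\ge n_0$.
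\end{theorem}

In contrast, Theorem~\ref{thm:main} does not extend to coalitions with $\Omega(k)$ users.

\begin{theorem}[Loss against large coalitions]\label{thm:ring}
Let $1\le d\le k$. If a weakly $d$-CRHP TFM in the MPC-assisted model satisfies $\mu(\bid)\ge\OPT_H(\bid)-\Lambda$ for all $\bid\in[0,H]^d$, then $\Lambda\ge dH/6$.
\end{theorem}

\paragraph{Organization.}
Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:model} fixes the model. Section~\ref{sec:one} proves Theorems~\ref{thm:main} and~\ref{thm:barrier}. Section~\ref{sec:many} proves Theorems~\ref{thm:lottery} and~\ref{thm:ring}.

\subsection{Design Implications and Rationale}

\head{Users must share in the miners' gains.}
Under UIC, if revenue grows with the bids, some miner--user coalition profits from overbidding. SCP forbids this. CRHP allows it, provided that the other users with positive utility gain too. Our mechanisms therefore withhold some surplus from the users and release it as revenue rises. Theorem~\ref{thm:main} shows that a vanishing amount per slot is enough.

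\head{Scope.}
Theorem~\ref{thm:main} is an asymptotic existence result, and its constants are far too large for practical block sizes. Its payments depend on bids that are left out of the block; see Section~\ref{sec:model}. The mechanism of Theorem~\ref{thm:lottery} works for every $k$, and its payments depend only on the block. We do not know whether an additive loss of $o(kH)$ is possible for $2\le d=o(k)$. For $d=1$, the best exponent of $k$ in the loss lies between $1/2$ and $3/4$.

\subsection{Additional Related Work}

\head{Miner revenue under collusion.}
Several works avoid the zero-revenue theorem by relaxing incentive compatibility. Shi, Chung, and Wu~\cite{SCW23} allow an additive slack, and show that revenue then cannot scale linearly with the size of the bids. Wu, Shi, and Chung~\cite{WSC24} obtain revenue linear in the block size under Bayesian notions, given a known value distribution and enough honest users. Chen et al.~\cite{CSZZ25} relax UIC to a Bayesian notion. These works limit the coalition's profit. We limit its effect on others, so the guarantees are not comparable.

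\head{Prior-free pricing.}
The single-price benchmark, and the technique of pricing each bidder from the other bids, come from competitive auctions~\cite{GHKSW06}. Lavi, Sattath, and Zohar~\cite{LSZ19} and Yao~\cite{Yao20} study monopolistic pricing for blockchains. We select prices with the exponential mechanism of McSherry and Talwar~\cite{MT07}. Adding a small strictly truthful component is also a known idea~\cite{NST12}, and Fiat et al.~\cite{FKKV13} use it against spiteful bidders. Approaching the benchmark is thus not new in itself. Our contribution is to approach it under exact RHP.

\head{Harm and solidarity.}
Our key lemma bounds a coalition's gain by a multiple of its effect on an honest user, in the spirit of griefing factors~\cite{But18}. The requirement that utilities move together resembles solidarity axioms in social choice~\cite{Tho99}, and positive externalities are familiar from cost sharing~\cite{MS01}. Non-bossiness~\cite{PSZ23} is a related requirement for individual agents.

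\section{Technical Overview}\label{sec:overview}

\subsection{The One-Fee Barrier}
A coalition can harm any user who has positive utility, at a finite cost, by flooding the auction with fake bids. If it also has a strictly profitable deviation, it can mix the two and still profit. Hence every profitable deviation must \emph{strictly benefit} that user. Without positive externalities an overbid benefits no other user, so no overbid is profitable. The telescoping argument of Chung and Shi~\cite{CS23} then shows that the other bids add no revenue.

\subsection{Near-Optimal Revenue}
We summarize the bids by a \emph{score} $z$, a smoothed version of $\OPT_H$. Each user is offered a random price that is nearly optimal for the other bids. The miners receive $\Phi(z)\approx z$.

\head{A dividend that resets.}
When a bid raises the revenue, the other users must gain, even if the same bid pushes their price up. We give each user a small probability $D(z)$ of a cheap offer, which we call the \emph{dividend}. It grows with $z$ fast enough to outweigh the change in price. It cannot grow for long, since cheap offers waste revenue. So $D$ is a sawtooth and $\Phi$ is a staircase. Revenue rises only while the dividend rises, and the dividend resets only where revenue is flat. A coalition that can profit is then far from the next reset, and reaching the reset with fake bids is too expensive. We call the result the \emph{ratchet mechanism}.

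\head{One exchange rate.}
Since coalitions can randomize, it is not enough to examine pure deviations one at a time. For each honest user we find a single number $\nu\ge0$ such that every deviation gains at most $\nu$ times its effect on that user. Prices lie on a grid. Crossing a grid price changes revenue and dividends in almost the same ratio at every grid price. The deviating user's own loss absorbs the differences.

\head{Rationing.}
Two rationing rules work together. Priority by rank protects a user with a very large value, because displacing it requires very large payments. A small lottery among low bids gives every bid that has any effect a positive expected payment, which removes costless harm. We also arrange that revenue rises only at scores where rationing by rank is not binding.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Transaction Fee Mechanism}
A TFM maps a finite vector $\bid$ of nonnegative bids to a random outcome. The outcome consists of at most $k$ confirmed bids, a payment for each bid, and the total miner revenue. In every outcome, a confirmed bid pays between zero and its amount, an unconfirmed bid pays zero, and the revenue lies between zero and the total payment. All rules are measurable. They are also \emph{weakly symmetric}: identities matter only for breaking ties between equal bids.

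We write $x_i(\bid)$ for the confirmation probability of bid $i$ and $p_i(\bid)$ for its expected payment. The honest utility of user $i$ is $\util_i(\bid)=b_ix_i(\bid)-p_i(\bid)$.

In the \emph{MPC-assisted model} of Shi, Chung, and Wu~\cite{SCW23}, an ideal functionality computes this outcome from the whole bid vector. This is also how the introduction of~\cite{ZPW26} describes the model. The formal syntax of~\cite{ZPW26} is narrower, since its confirmation, payment, and revenue rules read only the at most $k$ included bids. Theorem~\ref{thm:main} uses the general functionality. The other three theorems hold under either convention.

\subsection{Strategies, Incentive Compatibility, and RHP}
An honest user bids its value, and an honest miner submits no bids. After seeing the honest bids, a strategic user may change or withhold its \emph{primary} bid. Any strategic player may add finitely many \emph{fake} bids, which have value zero. Strategies may be randomized.

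A user's utility is its value if its primary bid is confirmed, minus all its payments. Strategic miners receive a fraction $\rho<1/2$ of the revenue, where $\rho$ is a positive multiple of $1/M$, and they pay for their fake bids. A coalition's utility is the sum over its members. All utilities are taken in expectation.

A TFM is \emph{UIC} if honest play is optimal for a single user at every value profile. It is \emph{MIC} if the same holds for every set of fewer than $M/2$ miners.

\begin{definition}[RHP~\cite{ZPW26}]
Call a strategy \emph{rational} at a value profile if it gives the strategic players at least their honest utility. A TFM is RHP if no rational strategy, at any value profile, leaves a protected player below its honest utility. There are three cases.
\begin{itemize}[leftmargin=6mm]
\item \emph{URHP}: one user is strategic, and the other users are protected.
\item \emph{MRHP}: fewer than $M/2$ miners are strategic, and everyone else is protected.
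\item \emph{$d$-CRHP}: a nonempty set of fewer than $M/2$ miners and between $1$ and $d$ users are strategic, and everyone else is protected.
\end{itemize}
The \emph{weak} versions consider only strategies that strictly increase the strategic players' utility.
\end{definition}

\subsection{Myerson's Lemma}
\begin{lemma}[\cite{Mye81}]\label{lem:myerson}
In a UIC TFM, $x_i(\bid_{-i},t)$ is nondecreasing in $t$, and $\util_i(\bid)=\int_0^{b_i}x_i(\bid_{-i},t)\,dt$.
\end{lemma}

\section{Revenue with One Colluding User}\label{sec:one}

\subsection{Feasibility: The Ratchet Mechanism}

We rescale so that $H=1$. We treat bid vectors as multisets, and write $B+a$ or $B+F$ for the result of adding a bid $a$ or a multiset $F$ to $B$.

\paragraph{Parameters.}
Let $C_0$ be a sufficiently large absolute integer constant. For an integer $L\ge C_0$, set
\[
\eps=\frac1L,\qquad \delta=e^{-10}\eps,\qquad S=C_0L,\qquad \beta=\frac{\delta}{S^2}.
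\]
Let $\Delta\ge(\ln L)/\beta$ be a multiple of $10S$, and put $Q=100\Delta$ and $K=LQ$. We require $(1+\eps)K+1\le k$. Subject to this, take $L$ as large as possible, and then $\Delta$ as large as possible. The least admissible $K$ for a given $L$ is $\Theta(L^4\log L)$, and admissible values of $K$ are spaced $O(L^2)$ apart. Hence, for large $k$,
\begin{equation}\label{eq:rate}
\eps k=O(k^{3/4}\log^{1/4}k),\qquad k-K=O(\eps k).
\end{equation}
Apart from \eqref{eq:rate} and its use in the revenue bound, constants hidden in $O(\cdot)$ do not depend on $C_0$.

The \emph{grid prices} are $\pi_\ell=\ell/L$ for $1\le\ell\le L$, and the \emph{entry price} is $\pi_0=1/(10L)$. Our choices give
\begin{equation}\label{eq:par}
\frac\eps S+\beta\le\frac{\delta\pi_0}{200},\qquad
\frac{\beta S}{\delta}=\frac1S,\qquad
\Delta\ge\frac{S^2}{\delta},\qquad
\pi_0K=10\Delta .
\end{equation}

\paragraph{Score, stage, and weights.}
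For $0\le\ell\le L$, let $N_\ell(B)$ be the number of bids in $B$ that are at least $\pi_\ell$. For $1\le\ell,m\le L$, define
\[
s_\ell(B)=\pi_\ell\min\{N_\ell(B),K\},\qquad
Z_m(B)=\sum_{\ell=m}^Le^{\beta s_\ell(B)},\qquad
z_m(B)=\frac{\ln Z_m(B)}{\beta}.
\]
Note that $s_\ell(B)\le\ell Q$. The \emph{score} of $B$ is
\[
z(B)=\max_{1\le m\le L}\min\{z_m(B),\ mQ+\Delta\}.
\]
The \emph{stage} $m(B)$ is the least $m\ge1$ with $z(B)\le mQ+\Delta$. The \emph{floor} $r(B)$ is $\pi_\ell$ for the least $\ell\ge1$ with $z(B)\le\ell Q+2\Delta$. Thus $r(B)\le\pi_{m(B)}$.

The \emph{weights} are $w_\ell(B)=e^{\beta s_\ell(B)}/Z_{m(B)}(B)$ for $\ell\ge m(B)$, and zero otherwise. They form a distribution $w(B)$ on the grid, with distribution function $W_B(t)=\sum_{\pi_\ell\le t}w_\ell(B)$.

\paragraph{Dividend and revenue.}
For each $2\le m\le L-1$, cut the interval $[(m-1)Q+3\Delta,\ mQ-\Delta)$ into half-open intervals of length $10S$. These are the \emph{teeth} of stage $m$. On a tooth $[y,y+10S)$, for $0\le\sigma<10$, put
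\[
D(y+\sigma S)=\delta e^{\sigma},\qquad
\Phi'(y+\sigma S)=\kappa\cdot\max\bigl\{0,\min\{1,\sigma-1,9-\sigma\}\bigr\},
\]
where $\kappa=(1-4\eps)/0.672<1.49$. Outside the teeth, put $D=\delta$ and $\Phi'=0$. Let $\Phi(0)=0$.

We have $\delta\le D\le\eps$. All jumps of $D$ are downward, so $D(y')-D(y)\le(\eps/S)(y'-y)$ for $y'\ge y$. The derivative $\Phi'$ is $(\kappa/S)$-Lipschitz. Over the teeth of one stage, $\Phi$ grows by $\kappa\cdot0.7\cdot0.96\,Q=(1-4\eps)Q$. Therefore, with $m=m(B)$,
\begin{equation}\label{eq:Phi}
(1-4\eps)(m-2)Q\ \le\ \Phi(z(B))\ \le\ (1-4\eps)(m-1)Q .
\end{equation}

\paragraph{Personal prices.}
Let $h(B)$ be the $(K+1)$-th highest bid in $B$, or $0$ if $|B|\le K$. Put
\[
\tau(B)=\max\{r(B),h(B)\},\qquad c(B)=\frac{K}{K+N_0(B)},\qquad \xi(t)=1-\frac{\eps}{1+t}.
\]
Define $x_B(t)=\xi(t)X_B(t)$, where
\[
X_B(t)=
\begin{cases}
0, & t<\pi_0,\\
c(B)\,D(z(B)), & \pi_0\le t<\tau(B),\\
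D(z(B))+(1-\eps)W_B(t), & \tau(B)\le t<1,\\
1, & t\ge\max\{\tau(B),1\}.
\end{cases}
\]
Then $x_B$ is the distribution function of a random price $P_B\ge\pi_0$. This price has an atom at $\pi_0$, and positive mass on every open interval above $\pi_0$.

\begin{mdframed}
\begin{center}\textbf{MPC-assisted ratchet mechanism}\end{center}
\begin{itemize}[leftmargin=5mm]
\item \textbf{Offers:} Sort the bids, breaking ties uniformly at random. The $K+1$ highest bids are \emph{leading} (all bids, if there are fewer). Bid $j$ faces the random price $P_{\bid_{-j}}$. It \emph{accepts} every price at most $b_j$, except that a non-leading bid never accepts the price $\tau(\bid_{-j})$.
\item \textbf{Confirmation:} Given the order, confirm each bid with its acceptance probability. Correlate these choices by systematic sampling~\cite{Mad49}: lay half-open intervals of these lengths end to end, and confirm the bids whose intervals meet a uniformly shifted copy of $\mathbb Z$.
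\item \textbf{Payment \& Revenue:} A confirmed bid pays the expectation of its price conditioned on acceptance. The miners receive the fraction $\Phi(z(\bid))/\sum_jp_j(\bid)$ of the realized payments, where $0/0=0$.
\end{itemize}
\end{mdframed}

Each bid has the same confirmation probability and expected payment as if its price were simply posted to it. A non-leading bid has $b_j\le\tau(\bid_{-j})$, so the exception matters only when the price equals the bid. Hence a truthful user with value $v$ who faces the other bids $B$ has utility
\[
u_B(v)=\E\,(v-P_B)_+=\int_0^vx_B(t)\,dt .
\]

\subsubsection{Basic Estimates}

Write $A\preceq A'$ if $s_\ell(A)\le s_\ell(A')$ for all $\ell$. This holds when $A'$ arises from $A$ by adding or raising bids. Call $A$ \emph{$m$-regular} if $(m-1)Q+2\Delta<z(A)<mQ$. Let $\TV$ denote total variation distance.

\begin{lemma}\label{lem:score}
The following statements hold.
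\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item If $A\preceq A'$ and $m=m(A')$, then
\[
0\le z(A')-z(A)\le z_m(A')-z_m(A)\le\sum_\ell w_\ell(A')\bigl(s_\ell(A')-s_\ell(A)\bigr).
\]
In particular, one additional bid raises the score by at most $1$.
\item In the setting of (a), $W_{A'}(t)-W_A(t)\le\beta(z_m(A')-z_m(A))$ for all $t$. If also $m(A)=m$, the same bound holds for $\TV(w(A),w(A'))$.
\item $w_\ell(\bid_{-j})\ge(1-2\eps)w_\ell(\bid)$ for all $\bid$, $j$, and $\ell$.
\item If $A$ is $m$-regular, then $m(A)=m$, $z(A)=z_m(A)$, $N_m(A)\le K-(mQ-z(A))$, and $h(A)<\pi_m=\tau(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=m(B)$. The maximum defining $z(B)$ is attained at an index at least $m$, and $z_m$ is nonincreasing in $m$. Thus
\begin{equation}\label{eq:z}
z(B)=\min\{z_m(B),\ mQ+\Delta\}.
\end{equation}

(a) The score is nondecreasing in each $s_\ell$. The second inequality follows from \eqref{eq:z} for $A'$ and from $z(A)\ge\min\{z_m(A),mQ+\Delta\}$. The third holds because $z_m$ is a convex function of $(s_\ell)_\ell$ whose gradient at $A'$ is $w(A')$.

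(b) Let $\bar w$ be $w(A)$ conditioned on $\ell\ge m$. Then $w_\ell(A')\ge\bar w_\ell Z_m(A)/Z_m(A')$ for all $\ell$. So
\[
\TV(\bar w,w(A'))\le1-Z_m(A)/Z_m(A')\le\beta(z_m(A')-z_m(A)).
\]
The conditioning can only lower the distribution function, and it changes nothing if $m(A)=m$.

(c) Let $m=m(\bid)$. We may assume $\ell\ge m$. Removing bid $j$ multiplies the numerator of $w_\ell$ by at least $e^{-\beta}$. The denominator can grow only if the stage drops, and then the new stage is $m-1$. In that case it grows by at most $e^{\beta(m-1)Q}\le e^{-\beta\Delta}Z_m(\bid)\le\eps Z_m(\bid)$. Finally, $e^{-\beta}/(1+\eps)\ge1-2\eps$.

(d) By definition $m(A)=m$ and $r(A)=\pi_m$. By \eqref{eq:z}, $s_m(A)\le z_m(A)=z(A)<mQ=\pi_mK$. Hence $N_m(A)\le z(A)/\pi_m\le K-(mQ-z(A))$, and so $h(A)<\pi_m$.
\end{proof}

The function $X_B-(1-\eps)W_B$ is at most $D(z(B))$ below $\tau(B)$. It equals $D(z(B))$ on $[\tau(B),1)$ and equals $\eps$ afterwards. Since $\xi$ is increasing and at least $1-\eps$, it follows that
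\begin{equation}\label{eq:slope}
x_B(t')-x_B(t)\ge(1-\eps)^2\bigl(W_B(t')-W_B(t)\bigr)\qquad\text{if }t\le t'\text{ and }t'\ge\tau(B).
\end{equation}
The next lemma says that any set of bids pays for nearly all of its contribution to the score.

\begin{lemma}\label{lem:pay}
Let $\bid=A+F$ and $m=m(\bid)$. The expected total payment of the bids in $F$ is at least
\[
(1-4\eps)\bigl(z_m(\bid)-z_m(A)\bigr)\ \ge\ (1-4\eps)\bigl(z(\bid)-z(A)\bigr).
\]
\end{lemma}

\begin{proof}
Fix the order. Consider a leading bid $b_j\ge\pi_m$, and let $B=\bid_{-j}$. Then $b_j\ge h(B)$ and $b_j\ge r(B)$. By \eqref{eq:slope} and Lemma~\ref{lem:score}(c), its expected payment is
\[
\int_0^{b_j}\bigl(x_B(b_j)-x_B(t)\bigr)dt
\ \ge\ (1-\eps)^2\sum_{\pi_\ell\le b_j}w_\ell(B)\pi_\ell
\ \ge\ (1-4\eps)\sum_{\pi_\ell\le b_j}w_\ell(\bid)\pi_\ell .
\]
For each $\ell\ge m$, the number of leading bids in $F$ that are at least $\pi_\ell$ is no less than $\min\{N_\ell(\bid),K\}-\min\{N_\ell(A),K\}$. So $F$ pays at least $(1-4\eps)\sum_\ell w_\ell(\bid)(s_\ell(\bid)-s_\ell(A))$. Now apply Lemma~\ref{lem:score}(a).
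\end{proof}

\begin{lemma}\label{lem:feasible}
The ratchet mechanism is a feasible TFM, and $\mu(\bid)=\Phi(z(\bid))\ge\OPT_1(\bid)-O(\eps k)$.
\end{lemma}

\begin{proof}
\textbf{Space:} A bid below $\pi_0$ never accepts. Any other non-leading bid accepts with probability at most $\eps K/(K+N_0(\bid)-1)$. The acceptance probabilities therefore sum to at most $K+1+\eps K\le k$. So systematic sampling confirms at most $k$ bids.

\head{Budget:} No bid accepts a price above its amount. It remains to show $\Phi(z(\bid))\le\sum_jp_j(\bid)$. Let $m=m(\bid)$. If $m=1$, the left side is zero. Otherwise $z_m(\bid)>(m-1)Q+\Delta$, while $z_m(\emptyset)\le(\ln L)/\beta\le\Delta$. Lemma~\ref{lem:pay} with $A=\emptyset$ and \eqref{eq:Phi} give the claim.

\head{Revenue:} For every $\ell$ we have $z(\bid)\ge\min\{z_\ell(\bid),\ell Q+\Delta\}\ge s_\ell(\bid)$. Rounding the optimal price down to a multiple of $\eps$ loses at most $\eps k$. Replacing $k$ by $K$ loses at most $k-K$. So $z(\bid)\ge\OPT_1(\bid)-O(\eps k)$. By \eqref{eq:Phi}, $\Phi(z(\bid))\ge(1-4\eps)(z(\bid)-3Q)$, and $Q\le\eps k$.
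\end{proof}

\subsubsection{Incentive Compatibility and RHP}

Fix a user with value $v$, and let $B$ be the bids of the other users. A pure deviation $(a,F)$ consists of a primary bid $a$ and a multiset $F$ of fake bids. Bids below $\pi_0$ are never confirmed and affect neither prices nor revenue, so withholding the primary bid is the same as $a=0$.

Write $\bid'=B+a+F$. Let $\cost$ be the expected payment of $F$ in $\bid'$. Let the \emph{regret} $\reg\ge0$ be $u_{B+F}(v)$ minus the expected utility from the primary bid. The user's utility under the deviation is $u_{B+F}(v)-\reg-\cost$.

\begin{lemma}\label{lem:user}
Let $m=m(B+F)$. Then
\begin{equation}\label{eq:fake}
(\eps/S+\beta)\bigl(z_m(B+F)-z_m(B)\bigr)\le\cost/100 ,
\end{equation}
and $u_{B+F}(v)\le u_B(v)+\cost/100$. Moreover, if $\cost=\reg=0$, then the deviation harms no other user.
\end{lemma}

\begin{proof}
Choose $\ell\ge m$ to maximize $n^*=\min\{N_\ell(B+F),K\}-\min\{N_\ell(B),K\}$. By Lemma~\ref{lem:score}(a), $z_m(B+F)-z_m(B)\le n^*$. There are $K+1$ leading positions, and the primary bid takes at most one. So at least $n^*$ fake bids are leading in $\bid'$ and at least $\pi_m$.

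The bids seen by such a fake bid have score at most $z(B+F)+1\le mQ+2\Delta$, so its floor is at most $\pi_m$. It is therefore confirmed with probability at least $\delta/2$, at a price of at least $\pi_0$. Thus $\cost\ge n^*\delta\pi_0/2$, and \eqref{eq:fake} follows from \eqref{eq:par}.

Adding $F$ does not raise $c$ and does not lower $\tau$. By Lemma~\ref{lem:score}(a,b) and the growth bound on $D$, for $t<1$ the difference $X_{B+F}(t)-X_B(t)$ is at most the left side of \eqref{eq:fake}. For $t\ge1$ we claim $X_{B+F}(t)\le X_B(t)$. This is clear if $t\ge\tau(B)$. Otherwise $h(B)>1$, so $z(B)\ge LQ$ lies beyond all teeth. Both dividends then equal $\delta$, and the claim follows. Integrating gives the bound on $u_{B+F}(v)$.

If $\cost=0$, all fake bids are below $\pi_0$ and have no effect. Recall that every price distribution has an atom at $\pi_0$ and full support above it. So $\reg=0$ forces either $a=v$, or $a<\pi_0$ and $v\le\pi_0$. In the latter case the only possible effect on another user is a larger value of $c$, which does not harm that user.
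\end{proof}

By Lemma~\ref{lem:pay} and the choice of $\kappa$, fake bids $F$ added to any bid vector $A$ satisfy
\begin{equation}\label{eq:miner}
\mu(A+F)-\mu(A)\le\kappa\bigl(z(A+F)-z(A)\bigr)\le1.5\,\cost ,
\end{equation}
where $\cost$ is their expected payment in $A+F$.

Now let the user collude with miners who hold a share $\rho<1/2$, and let $F$ contain all of the coalition's fake bids. Write $\gain$ for the change in the coalition's utility. Lemma~\ref{lem:user} and \eqref{eq:miner} give
\begin{align}
\gain&\le\rho\bigl(\mu(\bid')-\mu(B+v)\bigr)-0.99\,\cost-\reg\label{eq:g1}\\
&\le\rho\bigl(\mu(B+a)-\mu(B+v)\bigr)-0.24\,\cost-\reg.\label{eq:g2}
\end{align}
For an honest user $j$, let $\ext_j$ be the change in its utility. The main technical step is the following lemma, proved in Section~\ref{sec:key}.

\begin{lemma}[Exchange rate]\label{lem:key}
Fix $\rho$, $v$, $B$, and an honest user $j$ with positive honest utility. There is $\nu\ge0$ such that every pure deviation satisfies
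\[
\gain\ \le\ \nu\cdot\ext_j-(\cost+\reg)/100 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility and the revenue bound follow from Lemma~\ref{lem:feasible} and \eqref{eq:rate}.

\head{UIC \& URHP:} By Lemma~\ref{lem:user}, a pure deviation changes the user's utility by at most $-0.99\,\cost-\reg\le0$. This gives UIC. A rational mixed strategy must have $\cost=\reg=0$ almost surely, so it harms no other user.

\head{MIC \& MRHP:} By \eqref{eq:miner}, fake bids change the strategic miners' utility by at most $-\cost/4$. This gives MIC. A rational strategy almost surely uses only bids below $\pi_0$, which affect nobody.

\head{$1$-CRHP:} Consider a mixed strategy with $\E[\gain]\ge0$. By \eqref{eq:g1}, expected revenue does not fall, so the honest miners are not harmed. An honest user with zero honest utility cannot be harmed, since it never pays more than its bid. For any other honest user $j$, take expectations in Lemma~\ref{lem:key}. If $\nu>0$, we get $\E[\ext_j]\ge0$. If $\nu=0$, then $\cost=\reg=0$ almost surely, and Lemma~\ref{lem:user} applies.
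\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

If $\mu(B+a)\le\mu(B+v)$ for all $a$, then \eqref{eq:g2} proves the lemma with $\nu=0$. Assume otherwise. Then $v<1$, and $\Phi$ is not constant on $[z(B),z(B)+1]$. So some tooth $I=[y,y+10S)$, of a stage $2\le m\le L-1$, satisfies
\[
y+S-1<z(B)<y+9S .
\]
Let $R$ be $B$ without the bid $v_j$ of user $j$. For every $a$, the scores of $R$, $R+a$, and $B+a$ are within $1$ of $z(B)$. They lie in $I$, so these vectors are $m$-regular. User $j$ faces $R+v$ under honest play and faces $A'=R+a+F$ under the deviation. Note that $z(R)\le z(A')\le z(\bid')$.

Put $c_0=c(R+v)$ and $D_0=D(z(R+v))$. Since $j$ has positive utility, $v_j>\pi_0$. Define
\[
g=\int_{\pi_0}^{\min\{v_j,1\}}\xi(t)\bigl(c_0\mathbf 1_{t<\pi_m}+\mathbf 1_{t\ge\pi_m}\bigr)\,dt>0 .
\]
For an $m$-regular $A$, let $\hat u(A)$ be the utility $u_A(v_j)$ computed with $c_0$ in place of $c(A)$. Explicitly,
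\[
\hat u(A)=gD(z(A))+(1-\eps)\int_0^{\min\{v_j,1\}}\xi(t)W_A(t)\,dt+\int_1^{\max\{v_j,1\}}\xi(t)\,dt .
\]
The honest utility of $j$ is $\hat u(R+v)$. Since $W_A$ vanishes below $\pi_m$, any two $m$-regular vectors satisfy
\begin{equation}\label{eq:uhat}
\Bigl|\hat u(A_2)-\hat u(A_1)-g\bigl(D(z(A_2))-D(z(A_1))\bigr)\Bigr|\le g\cdot\TV\bigl(w(A_1),w(A_2)\bigr).
\end{equation}

\paragraph{Step 1: Choosing $\nu$.}
Let $A\in\{B,R\}$. As $a$ increases, $z(A+a)$ and $w(A+a)$ change only when $a$ reaches a grid price $\pi_\ell$ with $\ell\ge m$. Since $N_\ell(A)<K$, at that point $Z_m$ grows by $e^{\beta s_\ell(A)}(e^{\beta\pi_\ell}-1)$. Every $s_{\ell'}$ involved is within $1$ of $s_{\ell'}(B)$. So the score grows by
\[
\omega_\ell\,(1+O(\beta)),\qquad\text{where }\omega_\ell=w_\ell(B)\pi_\ell .
\]
Let $\varphi=\Phi'(z(B))$. At the same point, $\mu(B+a)$ and $\hat u(R+a)$ grow, respectively, by
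\[
\mu_\ell=\omega_\ell\bigl(\varphi+O(1/S)\bigr)\ge0
\qquad\text{and}\qquad
\alpha_\ell=\omega_\ell\cdot\frac{gD_0}{S}\bigl(1+O(1/S)\bigr)>0 .
\]
The first estimate holds because $\Phi'$ is $O(1/S)$-Lipschitz. For the second, the derivative of $D$ is $(D_0/S)(1+O(1/S))$ on the relevant range. By Lemma~\ref{lem:score}(b), the error term in \eqref{eq:uhat} is at most $g\beta\le gD_0/S^2$ per unit of score.

For $\ell\ge m$, put $J_\ell=\rho\mu_\ell+0.9\,w_\ell(B)(v-\pi_\ell)$ and
\[
\lambda_\ell=\frac{gD_0}{S}\cdot\frac{J_\ell}{\alpha_\ell}
=\rho\varphi+O(1/S)+\bigl(0.9+O(1/S)\bigr)\frac{v-\pi_\ell}{\pi_\ell}.
\]
If $\pi_\ell\le v$, then $J_\ell\ge0$ and so $\lambda_\ell\ge0$. If $\pi_\ell\le v<\pi_{\ell'}$, then
\[
\lambda_\ell-\lambda_{\ell'}\ge0.85(\pi_{\ell'}-\pi_\ell)-O(1/S)\ge0.85/L-O(1/S)>0,
\]
because $S=C_0L$. Define
\[
\lambda=\max\bigl(\{0\}\cup\{\lambda_\ell:\ell\ge m,\ \pi_\ell>v\}\bigr),\qquad \nu=\frac{\lambda S}{gD_0}.
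\]
Then $J_\ell\le\nu\alpha_\ell$ when $\pi_\ell>v$, and $J_\ell\ge\nu\alpha_\ell$ when $\pi_\ell\le v$.

Say that $\ell\ge m$ is \emph{crossed} if $\min\{a,v\}<\pi_\ell\le\max\{a,v\}$. Summing over the crossed indices gives, for every $a$,
\begin{equation}\label{eq:cross}
\rho\bigl(\mu(B+a)-\mu(B+v)\bigr)-0.9\sum_{\ell\text{ crossed}}w_\ell(B)|v-\pi_\ell|
\ \le\ \nu\bigl(\hat u(R+a)-\hat u(R+v)\bigr).
\end{equation}
Since $\rho\varphi<0.745$, we have $\lambda\le0.75$. If $v<\pi_0$, then $(\pi_\ell-v)/\pi_\ell\ge0.9$ for all $\ell\ge m$, so every $\lambda_\ell$ is negative. In summary,
\begin{equation}\label{eq:nu}
\nu gD_0\le0.75\,S,\qquad \nu g\le S/\delta,\qquad \nu=0\ \text{ if }v<\pi_0 .
\end{equation}

\paragraph{Step 2: Fake bids pay for the dilution they cause.}
We claim that if $A'$ is $m$-regular, then
\begin{equation}\label{eq:dilute}
\nu\bigl(\hat u(A')-\hat u(R+v)\bigr)\le\nu\cdot\ext_j+\cost/100 .
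\end{equation}
We may assume $\nu>0$, so that $v\ge\pi_0$. Let $N=N_0(R+v)$ and $f=N_0(F)$. Then $N_0(A')\le N+f$, and hence
\[
\hat u(A')-u_{A'}(v_j)\le\eps g\Bigl(1-\frac{c(A')}{c_0}\Bigr)_+\le\frac{\eps gf}{K+N+f}.
\]
Each of these $f$ fake bids sees at most $N+f$ other bids that are at least $\pi_0$. It therefore accepts the price $\pi_0$ with probability at least $\frac\delta2\cdot\frac K{K+N+f}$. Since $\pi_0K=10\Delta$, we get $\cost\ge5\delta\Delta f/(K+N+f)$. By \eqref{eq:nu} and \eqref{eq:par},
\[
\nu\bigl(\hat u(A')-u_{A'}(v_j)\bigr)\le\frac{\eps S}{5\delta^2\Delta}\,\cost\le\frac{e^{10}}{5S}\,\cost\le\frac{\cost}{100}.
\]
This proves \eqref{eq:dilute}.

\paragraph{Step 3: Deviations that stay in the tooth.}
Suppose $z(\bid')\in I$. Then the scores of $B+F$ and $A'$ also lie in $I$. The derivative of $D$ is at least $\delta/S>\beta$ on $I$. So \eqref{eq:uhat} and Lemma~\ref{lem:score}(b) give $\hat u(A')\ge\hat u(R+a)$.

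By \eqref{eq:slope}, the price $P_{B+F}$ has an atom of mass at least $(1-\eps)^2w_\ell(B+F)$ at each $\pi_\ell$ with $\ell\ge m$. The exception for non-leading bids does not affect the primary bid, because $h(B+F)<\tau(B+F)$. At a crossed price, the primary bid makes the wrong decision and loses $|v-\pi_\ell|\le1$. Also, $\TV(w(B),w(B+F))\le\cost/100$ by Lemma~\ref{lem:score}(b) and \eqref{eq:fake}. Therefore
\[
0.99\,\reg\ \ge\ 0.9\sum_{\ell\text{ crossed}}w_\ell(B)|v-\pi_\ell|-\cost/100 .
\]
Combining this with \eqref{eq:g2} and \eqref{eq:cross} yields
\[
\gain\le\nu\bigl(\hat u(A')-\hat u(R+v)\bigr)-0.23\,\cost-0.01\,\reg .
\]
The required inequality now follows from \eqref{eq:dilute}.

\paragraph{Step 4: Deviations that leave the tooth.}
Suppose $z(\bid')\ge y+10S$, and let $\eta=z(\bid')-z(B)>S$. Lemma~\ref{lem:pay} gives $\cost\ge(1-4\eps)(\eta-1)\ge0.99\,\eta$. Since $\Phi$ is constant on $[y+9S,y+10S]$, we have $\mu(\bid')-\mu(B+v)\le1.5(\eta-S)$. So \eqref{eq:g1} gives
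\[
\gain\le-0.75\,S-0.2\,\cost-\reg .
\]
It now suffices to show
\begin{equation}\label{eq:far}
-\nu\cdot\ext_j\le0.75\,S+0.1\,\cost .
\end{equation}

\head{Case 1: $z(\bid')<mQ$.}
Here $A'$ is $m$-regular. Comparing both $R+v$ and $A'$ with $R$ in Lemma~\ref{lem:score}(b) shows $\TV(w(R+v),w(A'))\le\beta(\eta+2)$. By \eqref{eq:uhat}, \eqref{eq:nu}, and \eqref{eq:par},
\[
\nu\bigl(\hat u(R+v)-\hat u(A')\bigr)\le\nu gD_0+\nu g\beta(\eta+2)\le0.75\,S+\frac{\eta+2}{S}.
\]
The last term is at most $\cost/100$. Together with \eqref{eq:dilute}, this gives \eqref{eq:far}.

\head{Case 2: $z(\bid')\ge mQ$.}
Here $\eta\ge\Delta$, so $\cost\ge0.99\Delta$. Let $T=\min\{v_j,\tau(A')\}$. The integral of $x_{R+v}$ over $[0,\min\{v_j,1\}]$ is at most $g$. Also, $x_{R+v}$ and $x_{A'}$ agree from $\max\{1,\tau(A')\}$ on. Hence
\[
-\ext_j\le g+(T-1)_+ .
\]
By \eqref{eq:nu} and \eqref{eq:par}, $\nu g\le\Delta/S\le\cost/100$. This proves \eqref{eq:far} when $T\le1$.

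Suppose $T>1$. Then $v_j>1$, and $m\le L-1$ gives $g\ge1/(2L)$. Thus $\nu\le2LS/\delta\le2\Delta/C_0$. Counting user $j$, the vector $\bid'$ has at least $K+2$ bids of at least $T$. So each leading bid faces a threshold $\tau\ge T$ and meets it. It accepts with probability at least $1-\eps$, while prices below $T$ have probability at most $\eps$. Its expected payment is therefore at least $T/2$.

By Lemma~\ref{lem:score}(d), $N_m(B+a)\le K-\Delta$. So at least $\Delta$ leading bids are fake, and $\cost\ge\Delta T/2$. Hence $\nu T\le4\,\cost/C_0$, and \eqref{eq:far} holds again. This completes the proof of Lemma~\ref{lem:key}. \qed

\subsection{Impossibilities with One Colluding User}

We first record that a finite block lets fake bids harm any user.

\begin{lemma}[Flooding]\label{lem:flood}
Consider a UIC TFM with block size $k$, a bid vector $\bid$, and an honest user $j$. If $N$ independent uniform fake bids from $[b_j,b_j+1]$ are added, then $j$'s expected utility is at most $kb_j/(N+1)$.
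\end{lemma}

\begin{proof}
Replace $j$'s bid by one more independent sample from $[b_j,b_j+1]$. By Lemma~\ref{lem:myerson}, this does not lower its confirmation probability. The $N+1$ samples are exchangeable, and almost surely they differ from each other and from all other bids. By weak symmetry they have equal expected confirmation probabilities. These probabilities sum to at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $\util_j(\bid)>0$ and fix $i\ne j$. Abbreviate $\mu(\bid_{-i},t)$, $x_i(\bid_{-i},t)$, and $\util_i(\bid_{-i},t)$ by $\mu(t)$, $x(t)$, and $u(t)$. Let $0\le t<t'\le b_i$. Consider the value profile $(\bid_{-i},t)$ and the coalition of user $i$ with one miner, so that $\rho=1/M$. Since there are no positive externalities, $j$ has positive utility at this profile, and the overbid $t'$ does not increase that utility.

Suppose that the overbid is strictly profitable for the coalition. By Lemma~\ref{lem:flood}, the coalition also has a strategy of finite expected cost that strictly harms $j$. Let it play that strategy with a small positive probability, and overbid otherwise. The mixture is strictly profitable and strictly harms $j$, which contradicts weak $1$-CRHP.

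So the overbid is not strictly profitable. By Lemma~\ref{lem:myerson},
\[
\rho\bigl(\mu(t')-\mu(t)\bigr)\le u(t)-u(t')+(t'-t)x(t')\le(t'-t)\bigl(x(t')-x(t)\bigr).
\]
As in~\cite{CS23}, sum this over a partition of $[0,b_i]$ into $N$ equal parts. We get $\rho(\mu(b_i)-\mu(0))\le b_i/N$ for every $N$, so $\mu(b_i)\le\mu(0)$.

User $j$ still has positive utility after $b_i$ is lowered to zero. We can thus repeat the argument for every other user. In the end only $j$ can pay, so $\mu(\bid)\le b_j$.

Finally, suppose $\mu(\bid)>\max(\bid)$. Then all users have zero utility, and some $j$ has $x_j(\bid)>0$. By Lemma~\ref{lem:myerson}, for each $\bid_{-j}$ at most one $b_j$ has $x_j>0$ and $\util_j=0$. By Fubini's theorem, these bid vectors form a null set.
\end{proof}

The following bound uses the standard averaging argument for competitive auctions~\cite{GHKSW06}.

\begin{fact}\label{fact:sqrt}
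Every UIC TFM has a bid vector $\bid$ with $\mu(\bid)\le\OPT_H(\bid)-\Omega(H\sqrt k)$.
\end{fact}

\begin{proof}
Give $k$ users independent values, uniform on $\{H/2,H\}$. Fix the other bids of a user $i$. Lemma~\ref{lem:myerson} gives $p_i(H/2)\le\frac H2x_i(H/2)$ and $p_i(H)\le Hx_i(H)-\frac H2x_i(H/2)$. So each user pays at most $H/2$ in expectation, and $\E[\mu]\le kH/2$. On the other hand, $\E[\OPT_H]=H\cdot\E\max\{k/2,\mathrm{Bin}(k,1/2)\}=kH/2+\Omega(H\sqrt k)$.
\end{proof}

\section{Revenue with Larger Coalitions}\label{sec:many}

\subsection{Feasibility: The Throttled Lottery}

Rescale so that $\res=1$, and recall that $n_0=k-d+1$. Fix a random price $P\ge1$ with an atom of mass $\gamma$ at $1$ and a positive density on $(1,\infty)$. Define
\[
\theta(N)=\frac{1}{2-\min\{N,n_0\}/n_0}\in[1/2,1].
\]

\begin{mdframed}
\begin{center}\textbf{MPC-assisted throttled lottery}\end{center}
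\begin{itemize}[leftmargin=5mm]
\item \textbf{Inclusion:} A bid is \emph{eligible} if it is strictly above $1$. If $N$ bids are eligible, include $\min\{N,k\}$ of them uniformly at random.
\item \textbf{Confirmation \& Payment:} Independently, each included bid receives an offer with probability $\theta(N)$. The offer is a fresh sample of $P$. If it is at most the bid, the bid is confirmed and pays the offer.
\item \textbf{Revenue:} For each offer equal to $1$, the miners receive $\min\{N,n_0\}/\min\{N,k\}$.
\end{itemize}
\end{mdframed}

Since $n_0\le k$, the mechanism is budget feasible. For the same reason, the last two rules depend on $N$ only through the number of included bids.

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
An eligible bid receives an offer with probability $q(N)=\theta(N)\min\{1,k/N\}$. We set $q(0)=\theta(0)$. A truthful user with value $v$ has utility $q(N)U(v)$, where $U(v)=\E(v-P)_+\le(v-1)_+$. An eligible fake bid pays at least $\gamma q(N)$ in expectation. The expected revenue is
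\[
\mu(N)=\gamma\min\{N,n_0\}\,\theta(N)=\gamma n_0\bigl(2\theta(N)-1\bigr),
\]
which gives the revenue claims.

For all $N,f\ge0$ we have
\begin{equation}\label{eq:theta}
n_0\bigl(\theta(N+f)-\theta(N)\bigr)\le f\,q(N+f).
\end{equation}
Indeed, the left side equals $\theta(N)\theta(N+f)(\min\{N+f,n_0\}-\min\{N,n_0\})$. This proves \eqref{eq:theta} if $N+f\le k$ or $N\ge n_0$. Otherwise $fq(N+f)=k-Nk/(N+f)\ge n_0-N$, which again suffices.

\head{UIC:} A deviation has nonpositive utility if $v\le1$ or if the primary bid is not eligible. Otherwise, suppose that it uses $f$ eligible fake bids. Since $q(N+f)-q(N)\le\theta(N+f)-\theta(N)$, inequality \eqref{eq:theta} bounds the gain by $fq(N+f)(U(v)/n_0-\gamma)$. This is nonpositive for $v\le1+\gamma n_0$.

\head{MIC \& MRHP:} By \eqref{eq:theta}, $f\ge1$ eligible fake bids change the strategic miners' utility by at most $(2\rho-1)\gamma fq(N+f)<0$. Ineligible bids have no effect.

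\head{URHP \& $d$-CRHP:} Consider at most $d$ strategic users and a miner share $0\le\rho<1/2$. URHP is the case of one user and $\rho=0$. Let $s$ be the sum of $U(v_i)$ over the strategic users.

Suppose that a pure deviation uses $f$ eligible fake bids and changes the number of eligible bids from $N$ to $N'$. Then $N-d\le N'\le N+d+f$. Using primes for quantities evaluated at $N'$, we can write
\[
\gain=\rho(\mu'-\mu)+s(q'-q)-\loss .
\]
Here $\loss\ge\gamma fq'$ is the payment of the fake bids plus the users' regret from misreporting. A user with value at most $1$ has positive regret from any eligible bid. A user with value above $1$ has positive regret from any ineligible or withheld bid. So $\loss=0$ implies $N'=N$.

Fix a rational mixed strategy. It suffices to show $\E[q']\ge q$ and $\E[\mu']\ge\mu$.

\head{Case 1: $N\ge n_0$.}
Here $\mu'\le\mu$, so $s\,\E[q'-q]\ge\E[\loss]$. If $s=0$, or if $N\le k$ and hence $q=1$, this forces $\loss=0$ and $N'=N$ almost surely. Otherwise $s>0$ gives $\E[q']\ge q$. Moreover, $N'\ge k+1-d=n_0$ gives $\mu'=\mu$.

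\head{Case 2: $N<n_0$.}
Let $\zeta=1-k/N'$ if $N'>k$, and let $\zeta=0$ otherwise. Then $\theta'-\theta=q'-q+\zeta$, so
\[
\mu'-\mu=2\gamma n_0(q'-q+\zeta).
\]
If $\zeta>0$, then $f\ge N'-(n_0-1)-d=N'-k$. Hence $\loss\ge\gamma k\zeta\ge\gamma n_0\zeta$ in all cases. It follows that
\[
\gain\le(2\rho\gamma n_0+s)(q'-q)-(1-2\rho)\,\loss .
\]
If $2\rho\gamma n_0+s=0$, then $N'=N$ almost surely. Otherwise $\E[q']\ge q$, and therefore also $\E[\mu']\ge\mu$.
\end{proof}

\head{Not UIC for unbounded values:}
If $d<k$, then $q(2)>q(1)$. A lone user with a large enough value then profits from one eligible fake bid. So this mechanism needs some bound on the values for UIC.

\subsection{Impossibility for Large Coalitions}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Rescale so that $H=1$, and suppose $\Lambda<d/6$. Take $d$ users of value $1$, all colluding with one miner, so that $\rho=1/M\le1/3$. The honest revenue satisfies $\mu\ge d-\Lambda$, and the users pay at least $\mu$. So the coalition's honest utility is at most $d-(1-\rho)\mu\le\rho d+(1-\rho)\Lambda$.

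Now let all $d$ users bid $1/2$. The revenue $\mu'$ lies between $d/2-\Lambda$ and $d/2$. A confirmed user pays at most $1/2$, so its utility is at least its payment. The coalition therefore obtains at least $(1+\rho)\mu'\ge(1+\rho)(d/2-\Lambda)$. Its gain is at least
\[
(1-\rho)d/2-2\Lambda\ \ge\ d/3-2\Lambda\ >\ 0 .
\]
However, $\mu'\le d/2<\mu$, so every honest miner is harmed. This contradicts weak $d$-CRHP.
\end{proof}

\end{document}
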